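\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{The Approximability of Multi-Agent Discrete Search with False Alarms and Limited Visibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of agents must name which of $K$ locations hides an object. Each agent has a budget of looks and can access only some locations. If sensing performance depends only on the location and there are no false alarms, network flow methods solve this problem exactly. We determine how well it can be solved when false alarms are allowed. For location-dependent binary sensors, we give an adaptive policy whose success probability is within a factor $e(\ln K+9)$ of optimal, in time polynomial in the input and the total budget. We prove that a factor $(\ln K)^{1-\epsilon}$ is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if all agents share any one fixed informative sensor with a positive false alarm probability. When performance depends on both agent and location, we obtain a factor $O(\log K)$ in quasi-polynomial time and a polylogarithmic factor in polynomial time. Finally, if detection and false alarm probabilities differ by at least a constant, budgets of $C_\epsilon\ln K$ per agent allow a $1-\epsilon$ fraction of the optimum in polynomial time. In contrast, each constant factor remains hard with budgets of $c\ln K$ for a small enough $c>0$.
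\end{abstract}

\section{Introduction}

Teams of sensors are used to locate wreckage, intruders and faulty components. Each sensor usually covers only part of the region and can take only so many measurements. It also makes two kinds of errors: it can overlook the object, and it can report an object that is not there.

Classical search theory \cite{koopman,stone} mostly allows only the first kind. An alarm then ends the search, so a policy is just a schedule fixed in advance. With false alarms, each look should depend on all earlier outcomes, and the problem becomes a partially observed Markov decision problem. Exact solutions are known under special structure, such as a single sensor with symmetric errors \cite{castanon95}, or alarms that can be verified \cite{kress}. Recent algorithms with guarantees for mobile searchers still exclude false alarms \cite{chakraborty}.

When alarms are unreliable, the natural objective is that of whereabouts search \cite{kadane}: name the correct location at the end. For one agent, a change of measure turns this into budgeted learning with independent martingale arms, which has constant-factor approximations \cite{gm,guha}. Those algorithms rely on all arms drawing on one common budget.

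For several agents without false alarms, Song and Teneketzis \cite{song} solved the case in which every agent sees every location. Ding and Casta\~n\'on \cite{ding} introduced limited visibility. They gave an exact min-cost flow algorithm when the detection probability depends only on the location, and a $1-1/e$ guarantee when it also depends on the agent. We know of no earlier approximation guarantee, or hardness of approximation, for limited visibility together with false alarms.

In this paper, we add false alarms to the model of \cite{ding}. For location-dependent sensors, we show that the best approximation factor attainable in polynomial time is $(\ln K)^{1\pm o(1)}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The upper bound holds for all priors, budgets and visibility patterns, however weak the sensors are. The lower bound holds for every fixed informative sensor with a positive false alarm probability, however small. Thus limited visibility alone permits an exact solution, false alarms alone permit a constant factor, and the two together permit no constant factor.

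We also treat sensors that depend on both agent and location. There we obtain a factor $O(\log K)$ in quasi-polynomial time, and a factor polylogarithmic in $K$ and the total budget in polynomial time. If every sensor's detection probability exceeds its false alarm probability by a constant, the hardness disappears once every budget is a large multiple of $\ln K$.

Section \ref{sec:form} states the problem, and Section \ref{sec:lp} gives a linear programming bound. Section \ref{sec:alg} converts the bound into a policy. Section \ref{sec:hard} contains the hardness results, and Section \ref{sec:het} treats agent-dependent sensors. Section \ref{sec:conc} concludes. All proofs are in the appendix.

\section{Formulation of the sparse multi-agent search problem with false alarms}
\label{sec:form}

A stationary object is at location $k\in\{1,\dots,K\}$ with probability $p_k$, where $K\ge2$. Agent $m\in\{1,\dots,M\}$ may make $N_m$ looks, and $N=\sum_mN_m$. It may look at $k$ only if $(m,k)$ belongs to a given set $\mathcal A$ of accessibility pairs. Every location is accessible to some agent.

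A look by $m$ at $k$ gives an \emph{alarm} with probability $\alpha_{mk}$ if the object is at $k$, and with probability $\beta_{mk}$ otherwise. Here $0\le\beta_{mk}<\alpha_{mk}\le1$. A look without an alarm is \emph{silent}. Outcomes are independent given the object's location. We call $(\alpha_{mk},\beta_{mk})$ a \emph{sensor}. Sensors are \emph{location-dependent} if they do not depend on $m$.

A policy chooses looks one at a time, using all earlier outcomes, and then names a location. It must respect the budgets on every history. Let $\OPT$ be the largest achievable probability of naming the correct location. A \emph{$\rho$-approximation} is a possibly randomized procedure that, given any instance, conducts the search and succeeds with probability at least $\OPT/\rho$. Probabilities in the input are rational. Polynomial time means polynomial in the input length and $N$, as in \cite{ding}.

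Write $P_k$ for probabilities when the object is at $k$. Write $P_0$ and $E_0$ for the fictitious situation in which every location is empty.

Two cases with location-dependent sensors follow from earlier work. First, suppose all $\beta_{mk}=0$. A policy names some location $k$ if no alarm occurs, and gains nothing by searching $k$ \cite{kadane}. So $K$ runs of the algorithm of \cite{ding}, each with one prior set to zero, find the optimum. Second, suppose every agent sees every location and all $\beta_{mk}>0$. The agents then act as one. The success probability is $E_0[p_{\hat k}L_{\hat k}]$, where $\hat k$ is the named location and $L_k$ is the likelihood ratio of the looks at $k$. This is the objective of \cite{gm,guha}.

We will use one elementary test. The \emph{score} $Z_j$ of $j$ looks at location $k$ is the number of alarms minus the sum of $(\alpha_{mk}+\beta_{mk})/2$ over those looks. Suppose all $\alpha_{mk}-\beta_{mk}\ge\Delta$, and put $q=e^{-\Delta^2/2}$. Hoeffding's inequality \cite{hoeffding}, in its martingale form, gives
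\begin{equation}\label{eq:score}
P_0(Z_j\ge0)\le q^j,\qquad P_k(Z_j<0)\le q^j,
\end{equation}
even for adaptively chosen looks.

Let $j_0$ be the least integer with $q^{j_0}/(1-q)\le\epsilon<1$. The \emph{score test} with tolerance $\epsilon$ and length $n\ge j_0$ rejects at the first $j\in[j_0,n]$ with $Z_j<0$. If there is no such $j$, it accepts. By \eqref{eq:score}, it rejects the true location with probability at most $\epsilon$. At an empty location, it accepts with probability at most $q^n$ and uses at most $c_\epsilon=j_0+1$ looks on average.

\section{A linear programming interpretation}
\label{sec:lp}

A \emph{local policy} $\pi$ for location $k$ looks only at $k$, respects the budgets, and ends by accepting or rejecting. Define
\begin{align*}
w(\pi)&=P_k(\pi\text{ accepts}),\qquad f(\pi)=P_0(\pi\text{ accepts}),\\
u_m(\pi)&=E_0[\text{number of looks by agent }m].
\end{align*}
We introduce a variable $z_{k\pi}\ge0$ for each deterministic local policy $\pi$ for $k$, and consider
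\begin{align}
\text{maximize}\quad&\sum_{k,\pi}p_kw(\pi)z_{k\pi}\label{eq:lp}\\
\text{subject to}\quad&\sum_{k,\pi}u_m(\pi)z_{k\pi}\le N_m,\quad\forall m\notag\\
&\sum_{k,\pi}f(\pi)z_{k\pi}\le1;\qquad\sum_\pi z_{k\pi}\le1,\quad\forall k.\notag
\end{align}
A solution describes one randomized local policy $\pi_k$ per location, with unused probability assigned to immediate rejection. Let $\LP$ be the optimal value.

Relaxing budgets to hold in expectation is standard \cite{castanon97,yost,gm}. In \eqref{eq:lp}, effort is charged under $P_0$, where the locations are independent.

\begin{lemma}\label{lem:relax}
$1/K\le\OPT\le\LP\le1$.
\end{lemma}

\subsection{Duality and computation}

With nonnegative prices $c_m$, $\theta$ and $\zeta_k$, the dual minimizes $\sum_mN_mc_m+\theta+\sum_k\zeta_k$ subject to
\begin{equation}\label{eq:dual}
\zeta_k\ge p_kw(\pi)-\theta f(\pi)-\sum_mc_mu_m(\pi),\quad\forall k,\pi.
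\end{equation}
Finding a violated constraint is a sequential testing problem at a single location. We represent local policies by \emph{diagrams}: directed acyclic graphs in which each node determines the next action and the current likelihood ratio.

\begin{lemma}\label{lem:solve}
Suppose at most $\kappa$ distinct sensors occur at each location. Then an optimal solution of \eqref{eq:lp}, as a list of diagrams, can be found in time polynomial in the input length and $(N+1)^\kappa$.
\end{lemma}

\section{Algorithm for sparse multi-agent search with false alarms}
\label{sec:alg}

Splitting agent $m$ into $N_m$ agents with one look each does not change the problem. We therefore assume unit budgets in this section.

The local policies compete for agents. If a policy were abandoned whenever it requested a spent agent, its chance of being abandoned would grow with the number of looks it needs. For weak sensors that number can be of order $N$. We instead answer such a request with a \emph{blank}: an artificial outcome that is an alarm with probability $\beta_{mk}$. At an empty location, blanks and real looks have the same distribution. The next lemma bounds the harm that blanks do at the true location.

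\begin{lemma}\label{lem:blank}
Every local policy $\pi$ for $k$ has a \emph{capped} version $\bar\pi$ with $u_m(\bar\pi)\le u_m(\pi)$ for all $m$, with $f(\bar\pi)\le f(\pi)+1/K$, and with the following property. Let $R$ be a random set of agents, drawn before the run, that contains each agent with probability exactly $1-\eta$. Run $\bar\pi$ under $P_k$, with real looks for agents in $R$ and blanks for the others. Then it accepts with probability at least $K^{-\eta}w(\pi)$.
\end{lemma}

The capped policy accepts as soon as its likelihood ratio reaches $K$. The bound does not depend on the number of looks or on the correlations within $R$. It does need exact marginals, which we arrange by discarding available agents at random. Such attenuation, and simulated probes, are familiar in online allocation \cite{alaei,brubach}.

Let $\Lambda=\lceil\ln K\rceil$, $\eta=1/(\Lambda+3)$ and $s=1/(\Lambda+4)$.

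\vspace{8pt}
\noindent\underline{Algorithm}
\vspace{4pt}

\noindent\textbf{Input:} A feasible solution $(\pi_k)$ of \eqref{eq:lp}, as a list of diagrams.

\noindent\textbf{Output:} A named location.

\noindent\textbf{Initialization:} Form the capped policies $\bar\pi_k$. Compute $f_k=f(\bar\pi_k)$ and
\begin{align*}
r_{km}&=P_0(\bar\pi_k\text{ requests agent }m\text{ and rejects}),\\
\phi_{km}&=\prod_{j<k}\Big(1-\frac{s\,r_{jm}}{1-sf_j}\Big).
\end{align*}

\noindent\textbf{Step 1:} For $k=1,\dots,K$:
\begin{itemize}
\item[a)] With probability $1-s$, skip location $k$.
\item[b)] Otherwise form a set $R_k$. Each agent $m$ that was not requested at an earlier location joins it with probability $(1-\eta)/\phi_{km}$.
\item[c)] Run $\bar\pi_k$, with real looks for agents in $R_k$ and blanks for the others.
\item[d)] If $\bar\pi_k$ accepts, name $k$ and stop.
\end{itemize}

\noindent\textbf{Step 2:} Name any location.
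\vspace{8pt}

\begin{theorem}\label{thm:round}
For arbitrary sensors, the algorithm respects the budgets and runs in time polynomial in the size of its input. If that input has value $W$ in \eqref{eq:lp}, the success probability is at least
\[
\frac{W}{e(\ln K+9)}.
\]
In particular, search with location-dependent sensors has a polynomial-time $e(\ln K+9)$-approximation.
\end{theorem}

\section{The logarithmic loss cannot be avoided}
\label{sec:hard}

\begin{theorem}\label{thm:hard}
Fix any rationals $0<\beta<\alpha\le1$. Consider instances with a uniform prior in which every accessibility pair has the sensor $(\alpha,\beta)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following hold.
\begin{itemize}
\item[a)] For every $\epsilon>0$, there is no polynomial-time $O((\ln K)^{1-\epsilon})$-approximation, even if all $N_m=1$.
\item[b)] For every $\rho>1$, there are constants $\tau,c>0$ such that no randomized polynomial-time algorithm distinguishes $\OPT\ge\tau$ from $\OPT\le\tau/\rho$, even if all $N_m\ge c\ln K$.
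\end{itemize}
\end{theorem}

Part a) matches the exponent in Theorem \ref{thm:round}. Part b) shows that the hardness is not caused by tiny success probabilities: even a small constant additive error is out of reach.

The reason is that an empty location can be dismissed in a few looks, whereas the true location needs on the order of $\ln K$ looks to stand out. A location is therefore worth starting only while many of its looks are still unspent, even though they will rarely be used.

This leads to an ordering problem. Given sets $(S_v)_{v\in V}$, call a sequence $(v_1,e_1),(v_2,e_2),\dots$ \emph{triangular} if $e_i\in S_{v_i}$ for all $i$, and $e_i\notin S_{v_j}$ whenever $i<j$.

\begin{lemma}\label{lem:sets}
Fix $\epsilon\in(0,1/4]$. There are a constant $d_0$ and a randomized algorithm with the following behavior. Given a 3SAT formula $\Phi$ and an integer $d\ge d_0$, it runs in time polynomial in $|\Phi|$ and $d$. It either decides $\Phi$ correctly or outputs sets $(S_v)_{v\in V}$ of size $d$, with each element in at most $d^2$ sets, such that:
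\begin{itemize}
\item[Y)] If $\Phi$ is satisfiable, there is $I\subseteq V$ with $|I|\ge d^{-\epsilon}|V|$ in which each $v\in I$ has an element $e_v\in S_v$ lying in no other $S_u$, $u\in I$.
\item[N)] If $\Phi$ is unsatisfiable, then, except with probability $0.1$, every triangular sequence has length at most $d^{\epsilon-1}|V|$.
\end{itemize}
\end{lemma}

This lemma adapts the semi-induced matching construction of Chalermsook, Laekhanukit and Nanongkai \cite{cln}, which builds on \cite{fglss,trevisan}. We include a proof because we need equal set sizes, every ordering, and growing $d$. The proof of Theorem \ref{thm:hard} shows that triangular sequences bound the performance of every adaptive policy, including those that interleave locations.

\section{Sensors depend on both search locations and search agents}
\label{sec:het}

Theorem \ref{thm:round} already allows arbitrary sensors, so the remaining obstacle is solving \eqref{eq:lp}. Lemma \ref{lem:blank} helps again. It shows that weakening every sensor by a relative amount $1/\ln K$ costs only a constant factor, so the sensors can be rounded to a small grid.

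\begin{theorem}\label{thm:het}
For arbitrary sensors $(\alpha_{mk},\beta_{mk})$, there is an $O(\log K)$-approximation whose running time is $\exp(O(\log^5(NK)))$ times a polynomial. There is also a polynomial-time $O(\log^5(NK))$-approximation.
\end{theorem}

The reduction for Theorem \ref{thm:hard}a) shows that the exponent in the first factor is optimal for quasi-polynomial time, unless NP has randomized quasi-polynomial algorithms.

When every agent can afford to hold back enough looks to confirm a location on its own, the ordering problem disappears.

\begin{theorem}\label{thm:large}
For all fixed $\epsilon,\Delta>0$ there is a constant $C$ with the following property. If all $\alpha_{mk}-\beta_{mk}\ge\Delta$ and all $N_m\ge C\ln K$, a polynomial-time policy succeeds with probability at least $(1-\epsilon)\OPT$.
\end{theorem}

The proof shortens the local policies and leaves slack in the budgets, as Guha \cite{guha} does for a single budget. Together, Theorems \ref{thm:hard}b) and \ref{thm:large} identify $\ln K$ as the budget scale at which search with a fixed sensor becomes tractable.

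\section{Conclusion}
\label{sec:conc}

We studied multi-agent whereabouts search with limited visibility and false alarms. For location-dependent sensors, rounding a linear program with blanks gives a logarithmic approximation. Its exponent cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also gave guarantees for agent-dependent sensors, and near-optimal policies for well-separated sensors with large budgets.

Two gaps remain. Our upper and lower bounds differ by a factor $(\ln K)^{o(1)}$. For arbitrary agent-dependent sensors, we do not know whether the factor $O(\log K)$ is attainable in polynomial time. Looks with unequal costs would also be worth studying.

\section*{Appendix}

{\bf Proof of Lemma \ref{lem:relax}:}

Naming the most likely location gives $\OPT\ge1/K$, and $w\le1$ gives $\LP\le1$.

Given a policy, let $\pi_k$ simulate it, making real looks at $k$ and generating outcomes at each $j\ne k$ with alarm probabilities $\beta_{mj}$. Let $\pi_k$ accept if the policy names $k$. Under $P_k$, the simulation has the law of a true run with the object at $k$. So $\sum_kp_kw(\pi_k)$ is the policy's success probability.

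Under $P_0$, all $K$ simulations have the same law. Hence $\sum_kf(\pi_k)=1$. Likewise, $\sum_ku_m(\pi_k)$ is the expected number of looks by $m$ under that law, which is at most $N_m$. $\blacksquare$

\vspace{8pt}
{\bf Proof of Lemma \ref{lem:solve}:}

We maximize the right side of \eqref{eq:dual} for a given $k$. Among looks with the same sensor, we may always take the cheapest unused one. This preserves $w$ and $f$ and does not increase the cost.

Let the state $h$ record the numbers of alarms and silent looks for each sensor. There are at most $(N+1)^{2\kappa}$ states. Every history leading to $h$ has the same probabilities $A_h$ under $P_k$ and $B_h$ under $P_0$. The best contribution from the continuations of one such history is
\begin{align*}
V(h)=\max\Big\{&0,\ p_kA_h-\theta B_h,\\
&\max_i\big[V(h^{i,1})+V(h^{i,0})-c(h,i)B_h\big]\Big\}.
\end{align*}
Here $i$ ranges over sensors with an unused look, $c(h,i)$ is the price of the cheapest one, and $h^{i,1},h^{i,0}$ are the successor states.

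This recursion is an exact separation oracle, and it returns a diagram. The ellipsoid method \cite{gls} therefore solves the dual using polynomially many constraints. The primal restricted to the corresponding columns has value $\LP$. $\blacksquare$

\vspace{8pt}
{\bf Proof of Lemma \ref{lem:blank}:}

It suffices to treat deterministic $\pi$. The policy $\bar\pi$ follows $\pi$ and tracks the likelihood ratio $L$ of its recorded history, starting from $L=1<K$. Suppose the next look has sensor $(\alpha,\beta)$. If $L\alpha<K\beta$, the look is made as usual. Otherwise choose $\gamma\in[0,1)$ with
\[
L\big(\alpha+\gamma(1-\alpha)\big)=K\big(\beta+\gamma(1-\beta)\big).
\]
Such a $\gamma$ exists because the left side is at least the right side at $\gamma=0$, and smaller at $\gamma=1$. Make the look, and record a silent outcome as an alarm with probability $\gamma$. If an alarm is recorded, accept at once. If not, continue as $\pi$ does after a silent look.

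A recorded silence multiplies $L$ by $(1-\alpha)/(1-\beta)<1$, so $L<K$ whenever the run continues. Thus every complete recorded history $\omega$ satisfies $P_k(\omega)\le KP_0(\omega)$. Equality holds for early acceptances, so their total $P_0$-probability is at most $1/K$. Since $\bar\pi$ differs from $\pi$ only by accepting early, the bounds on $u_m$ and $f$ follow, and $w(\bar\pi)\ge w(\pi)$.

Fix an accepting history $\omega$ with $P_k(\omega)>0$, and let $S$ be the set of agents it uses. Let $a_m$ and $b_m$ be the probabilities of the outcome recorded for agent $m$ under $P_k$ and $P_0$. All of these are positive. By Jensen's inequality, the run with blanks produces $\omega$ with probability
\begin{align*}
E_R\Big[\prod_{m\in S\cap R}a_m\prod_{m\in S\setminus R}b_m\Big]
&\ge\prod_{m\in S}a_m^{1-\eta}b_m^{\eta}\\
&=P_k(\omega)^{1-\eta}P_0(\omega)^\eta\\
&\ge K^{-\eta}P_k(\omega).
\end{align*}
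Summing over accepting histories completes the proof. $\blacksquare$

\vspace{8pt}
{\bf Proof of Theorem \ref{thm:round}:}

Feasibility and Lemma \ref{lem:blank} give $\sum_jr_{jm}\le1$ and $\sum_jf_j\le2$. Hence $\phi_{km}\ge1-s/(1-s)=1-\eta$, and Step 1b) is well defined. An agent makes a real look only on its first request, so the budgets hold. Capping modifies a diagram node by node, and forward and backward passes through the diagrams compute $f_k$ and $r_{km}$. This proves the time bound.

Let the object be at $k$. The \emph{record} of a location $j<k$ consists of whether it is skipped, which agents it requests, and its verdict. Location $j$ is empty, so real looks and blanks there have the same law. Its record therefore has the same distribution whatever happened earlier and whichever $R_j$ is drawn.

It follows that the algorithm reaches $k$ with probability $\prod_{j<k}(1-sf_j)\ge1-2s$. Conditional on this event, the earlier records are independent, and $m$ is requested at $j$ with probability $sr_{jm}/(1-sf_j)$. So $m$ is still unrequested with conditional probability $\phi_{km}$. If $k$ is not skipped, $m$ then belongs to $R_k$ with conditional probability exactly $1-\eta$.

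By Lemma \ref{lem:blank}, location $k$ is named with probability at least $s(1-2s)K^{-\eta}w(\pi_k)$. We have $K^{-\eta}\ge1/e$ and
\[
s(1-2s)=\frac{\Lambda+2}{(\Lambda+4)^2}\ge\frac1{\Lambda+8}\ge\frac1{\ln K+9}.
\]
Multiply by $p_k$ and sum over $k$. The last assertion follows from Lemma \ref{lem:relax} and Lemma \ref{lem:solve} with $\kappa=1$. $\blacksquare$

\vspace{8pt}
{\bf Proof of Theorem \ref{thm:hard}:}

\emph{Construction.} Take a sufficiently large formula $\Phi$. Apply Lemma \ref{lem:sets}, and take disjoint copies of the resulting family. Copies preserve Y) and N). Make each element an agent with budget $b$. For each set, create $g$ locations accessible to exactly the agents in that set. There are $K/g$ sets in all, and each location can receive at most $n=bd$ looks. We choose $d$, $b$, $g$ and $K$ separately for the two parts. Let $q=e^{-(\alpha-\beta)^2/2}$.

Draw in advance a sequence of $n$ independent outcomes for each location. The $j$-th look there returns the $j$-th entry, whichever agent makes it. Let $L^{(j)}$ be the likelihood ratio of $j$ entries, and put
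\[
\Psi_j(\lambda)=E_0\big(L^{(j)}-\lambda\big)^+ .
\]

\emph{A bound for all policies.} We claim that if N) holds, then for every $\lambda>0$ and integer $1\le t\le n$,
\begin{equation}\label{eq:upper}
K\cdot\OPT\le\lambda+\frac{t\,d^{\epsilon-1}K}{g}\Psi_n(\lambda)+K\Psi_{n-t}(\lambda).
\end{equation}

Fix an optimal deterministic policy. Call a location \emph{rich} if it is looked at, and fewer than $t$ of its agents' $n$ looks were spent before its first look. List the rich locations in order of their first looks. Let $S_{v_i}$ be the set of the $i$-th one, and let $e_i$ be the agent making its first look.

For each $j$, fewer than $t$ indices $i<j$ have $e_i\in S_{v_j}$. Greedy coloring therefore splits the list into at most $t$ triangular sequences. So on every run at most $td^{\epsilon-1}K/g$ locations are rich. Every other location receives at most $n-t$ looks.

Let $L_k$ be the final likelihood ratio at $k$. Then
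\[
K\cdot\OPT=E_0L_{\hat k}\le\lambda+\sum_kE_0(L_k-\lambda)^+.
\]
Condition on the sequences of all locations other than $k$. They determine whether $k$ is rich, and the number of looks at $k$ becomes a stopping time for its own sequence. The process $(L^{(j)}-\lambda)^+$ is a $P_0$-submartingale. Hence the conditional expectation of $(L_k-\lambda)^+$ is at most $\Psi_n(\lambda)$ if $k$ is rich, and at most $\Psi_{n-t}(\lambda)$ otherwise. Summing over $k$ proves \eqref{eq:upper}.

\emph{Part a), parameters.} We may take $\epsilon<1/4$. Below, $C$ denotes constants depending only on $\alpha,\beta,\epsilon$. Let $g=1$, $d=\lceil\ln|\Phi|/\ln\ln|\Phi|\rceil$ and $b=\lceil B\ln d\rceil$. Choose the constant $B$ so large that
\[
q^b\le\frac1{4d^3},\qquad q^n\le\frac1{4|V|},
\]
where $|V|$ is the size of one copy. This is possible because $|V|$ is polynomial in $|\Phi|$. Note that $n=\Theta(\log|\Phi|)$.

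Put $\ell_1=\alpha/\beta$ and $\ell_0=(1-\alpha)/(1-\beta)$. For $\nu\in(1,1+\epsilon]$, define
\[
\mu=\beta\ell_1^\nu+(1-\beta)\ell_0^\nu>1,\qquad a=\beta\ell_1^\nu/\mu.
\]
If $\alpha=1$, then $a=1$. Otherwise $a$ increases continuously from $\alpha$ as $\nu$ increases from $1$. Fix $\nu$ so that $a$ is rational.

Let $\omega_j$ be the largest atom of the binomial law with parameters $j$ and $a$. It is $\Theta(j^{-1/2})$ if $a<1$, and $1$ if $a=1$. With $L_{ji}=\ell_1^i\ell_0^{j-i}$, we have
\begin{equation}\label{eq:tilt}
P_0(i\text{ alarms in }j\text{ looks})\,L_{ji}^\nu=\mu^j\tbinom ji a^i(1-a)^{j-i}.
\end{equation}
Consequently
\begin{equation}\label{eq:psi}
\Psi_j(\lambda)\le\mu^j\omega_j\sum_{i:L_{ji}>\lambda}L_{ji}^{1-\nu}\le C\mu^j\omega_j\lambda^{1-\nu},
\end{equation}
since the sum is geometric, or has at most one term if $\alpha=1$.

Let $T$ be a mode of the binomial law with parameters $n$ and $a$. For large $n$ we have $T\ge\alpha n$, and hence $L_*:=L_{nT}\ge1$. Let $P_*$ be the $P_0$-probability of exactly $T$ alarms in $n$ looks. By \eqref{eq:tilt} and \eqref{eq:score},
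\[
\mu^n\omega_n=P_*L_*^\nu,\qquad\min(\beta,1-\beta)^n\le P_*\le q^n.
\]
Let $K$ be the largest multiple of $|V|$ with $KP_*\le1/4$. Then $KP_*\ge1/8$ and $\ln K=O(n)$, so the instance has polynomial size.

\emph{Part a), unsatisfiable case.} Take $t=\lceil\log_\mu d\rceil$, which is at most $n/2$. Put $\chi=td^{\epsilon-1}$. Then $\omega_{n-t}\le C\omega_n$ and $\mu^{-t}\le\chi$. So \eqref{eq:upper} and \eqref{eq:psi} give
\[
K\cdot\OPT\le\lambda+C\lambda^{1-\nu}L_*^\nu\chi.
\]
Choosing $\lambda=L_*\chi^{1/\nu}$ yields
\begin{equation}\label{eq:no}
K\cdot\OPT\le CL_*\chi^{1/\nu}\le CL_*\,t\,d^{2\epsilon-1}.
\end{equation}

\emph{Part a), satisfiable case.} Visit the locations $v\in I$, over all copies, in any order. Skip $v$ if any of its $n$ looks has been spent. Otherwise use the $b$ looks of $e_v$. If their score is nonnegative, use the other $n-b$ looks, and name $v$ if there are exactly $T$ alarms in all.

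Let the object be at $v\in I$. Some other sequence has exactly $T$ alarms with probability at most $KP_*\le1/4$. At most $d^3$ other locations share an agent with $v$, and one of them has $Z_b\ge0$ with probability at most $d^3q^b\le1/4$. If neither event occurs, $v$ is reached with all its looks unspent.

Independently, the sequence at $v$ has exactly $T$ alarms with probability $L_*P_*$. Given this, its first $b$ entries are a sample without replacement from a population with alarm fraction at least $\alpha$. Hoeffding's bound also holds for such samples \cite{hoeffding}, so $Z_b<0$ with probability at most $q^b\le1/2$. Therefore
\begin{equation}\label{eq:yes}
K\cdot\OPT\ge d^{-\epsilon}K\cdot L_*P_*/4\ge L_*d^{-\epsilon}/32.
\end{equation}

The bounds \eqref{eq:yes} and \eqref{eq:no} differ by a factor $\Omega(d^{1-3\epsilon}/\log d)$. Since $\ln K=O(d\log d)$, this grows faster than $(\ln K)^{1-4\epsilon}$. The lower bound on $\OPT$ in \eqref{eq:yes} is explicit and at least inverse polynomial. Polynomially many simulated runs of an $O((\ln K)^{1-4\epsilon})$-approximation would thus decide $\Phi$ with bounded error. Splitting the agents gives unit budgets, and $\epsilon$ is arbitrary. This proves a).

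\emph{Part b), parameters.} Take $\epsilon=1/4$, and let $d$ be a large constant. Let $J=E_k\ln L^{(1)}>0$ be the mean log-likelihood ratio of a look at the true location. Write $c_0=c_{1/4}$ for the score test constant. Put $b=\lceil B\ln|\Phi|\rceil$ and $g=\lfloor b/(8c_0)\rfloor$. For a large constant $B$, we can choose the number of copies so that
\[
\ln K=(n-2b)J+O(1).
\]
The instance has polynomial size, and $b\ge(\ln K)/(dJ)$. Limits below are taken as $|\Phi|\to\infty$.

\emph{Part b), unsatisfiable case.} Use \eqref{eq:upper} with $t=3b$ and $\lambda=e^{(n-5b/2)J}=o(K)$. We have $\Psi_n(\lambda)\le1$. By the law of large numbers,
\[
\Psi_{n-3b}(\lambda)\le P_k\big(L^{(n-3b)}>\lambda\big)=o(1).
\]
Hence $\OPT\le3bd^{-3/4}/g+o(1)\le25c_0d^{-3/4}$.

\emph{Part b), satisfiable case.} Visit all $g$ locations of each $v\in I$. At each one, let $e_v$ run the score test with tolerance $1/4$ and length $\lceil\sqrt b\rceil$. If the test accepts, use the $n-b$ looks of the other agents in $S_v$. Name the location if those looks have likelihood ratio at least $e^{(n-3b/2)J}$. Move on whenever a needed look is unavailable.

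Let the object be at one of the locations of $v\in I$. The policy can fail only in the following ways.
\begin{itemize}
\item Score tests at the other locations of $v$ use more than $b/2$ looks. By Markov's inequality, this has probability at most $2gc_0/b\le1/4$.
\item An empty location sharing an agent with $v$ passes its score test. This has probability at most $gd^3q^{\sqrt b}=o(1)$.
\item An empty location passes the final test. This has probability at most $Ke^{-(n-3b/2)J}=o(1)$.
\item The true location fails one of its two tests. This has probability at most $1/4+o(1)$.
\end{itemize}
So $\OPT\ge\tau:=d^{-1/4}/3$. Choosing $d$ with $\sqrt d\ge75c_0\rho$ proves b). $\blacksquare$

\vspace{8pt}
{\bf Proof of Lemma \ref{lem:sets}:}

\emph{Constraints.} We use the following theorem of H\aa stad and Khot \cite{hk}. For each fixed $h$, a formula $\Phi$ can be converted in polynomial time into a list of Boolean constraints, each on at most $Q=h^2+4h$ variables. If $\Phi$ is satisfiable, one assignment satisfies them all. Otherwise no assignment satisfies more than a $2^{1-h^2}$ fraction.

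In the second case, a uniformly random assignment shows that a constraint has on average at most $2^{4h+1}$ satisfying assignments of its own variables. If the average is larger, declare $\Phi$ satisfiable. Otherwise discard the constraints with more than $F=2^{4h+2}$ satisfying assignments. At most half are discarded, so the fraction above is now at most $\sigma=2^{2-h^2}$.

Fix $h$ with $F\le\sigma^{-\epsilon/2}$. Let $r=O(\log d)$ be the least integer with $\sigma^r\le1/d$. Then $F^r\le d^\epsilon$ for large $d$.

Let $U$ be the number of variables. Draw $3d(U+5)$ conjunctions, each of $r$ independent uniformly chosen constraints. If $\Phi$ is unsatisfiable, the Chernoff bound and a union bound show that no assignment satisfies more than a $2/d$ fraction of them, except with probability $2^Ue^{-U-5}\le e^{-5}$. If some conjunction is unsatisfiable, declare $\Phi$ unsatisfiable. Otherwise repeat each conjunction $d(U+5)$ times, obtaining a list of $W\ge d^2$ conjunctions.

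\emph{Sets.} Let $V$ consist of all pairs formed by a listed conjunction and a satisfying assignment of its variables. Then $W\le|V|\le d^\epsilon W$. For each variable $x$ that occurs, let $V_x$ be the vertices that assign it. The value of $x$ divides $V_x$ into two \emph{sides}. Put
\[
\gamma=d^{\epsilon/2-1},\quad a_x=\lceil\gamma|V_x|\rceil,\quad D=\Big\lceil\frac{2\ln(e/\gamma)+1}{\gamma}\Big\rceil.
\]
Then $a_x\ge U+5$ and $\sum_xa_x\le2\gamma Qr|V|$.

Draw $D$ random permutations of each $V_x$. Put an arc from $v$ to each of its images that lies on the opposite side. For two fixed subsets of $V_x$ of size $a_x$, the probability that no permutation maps a vertex of the first into the second is at most $e^{-\gamma a_xD}$. There are at most $(e/\gamma)^{2a_x}$ such pairs. So, except with probability $\sum_xe^{-a_x}\le e^{-5}$, the following holds for every $x$:

\smallskip
\noindent$(*)$ From any $a_x$ vertices on one side of $V_x$, there is an arc into any $a_x$ vertices on the other side.
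\smallskip

Let $S_v$ contain $v$ and its out-neighbors. All in-degrees and out-degrees are at most $QrD$, which is less than $d$ for large $d$. Divide $V$ into $\lceil|V|/d^2\rceil$ blocks of at most $d^2$ vertices. Give each block $d$ new padding elements, and use them to fill its sets to size $d$. Each element now lies in at most $d^2$ sets, and there are at most $2|V|/d$ padding elements.

\emph{Property Y).} Let $I$ be the $W$ vertices that agree with a satisfying assignment. No arc joins two of them, so we may take $e_v=v$.

\emph{Property N).} In a triangular sequence, the $v_i$ are distinct and the $e_i$ are distinct. Moreover, no arc leads from $v_j$ to $e_i$ when $i<j$. We count three kinds of indices.

First, $e_i$ is a padding element for at most $2|V|/d$ indices.

Second, consider indices for which $v_i\to e_i$ is an arc drawn for $x$, with $v_i$ on a given side. There are fewer than $2a_x$ of them. Otherwise the last $a_x$ vertices $v_i$ and the first $a_x$ elements $e_i$ would violate $(*)$. This kind contributes at most $4\sum_xa_x$ indices.

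Third, consider indices with $e_i=v_i$. For each $x$, some side of $V_x$ holds fewer than $2a_x$ of these vertices. Otherwise, stop the sequence when one side first reaches $a_x$ of them. The other side has at least $a_x$ later ones, violating $(*)$. Delete the vertices on such a side for every $x$, at most $2\sum_xa_x$ in all. The remaining vertices agree with a single assignment. They therefore belong to distinct satisfied members of the list, and number at most $2W/d$.

The total length is at most $(4/d+12\gamma Qr)|V|$, which is at most $d^{\epsilon-1}|V|$ for large $d$. $\blacksquare$

\vspace{8pt}
{\bf Proof of Theorem \ref{thm:het}:}

Assume unit budgets. Let $\eta$ be as in Section \ref{sec:alg}, and let $\delta=1/(4NK)$.

\emph{Removing extreme sensors.} Modify every sensor by turning a silent outcome into an alarm with probability $\delta$. Then delete the accessibility pairs with $\alpha-\beta<\delta$. Run optimal local policies on the new sensors, with blanks for deleted pairs. By coupling, each $w$ falls by at most $2N\delta=1/(2K)$, and each $f$ and $u_m$ rises by at most $N\delta=1/(4K)$. Scaling by $4/5$ restores feasibility. Since $\LP\ge1/K$, the new value is at least $2\LP/5$. Some locations may now be inaccessible, which does not affect Lemma \ref{lem:solve} or Theorem \ref{thm:round}.

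\emph{Rounding to a grid.} Describe each remaining sensor by
\[
x=\frac{\alpha-\beta}{\beta}\in[\delta,1/\delta],\qquad y=\frac{\alpha-\beta}{1-\beta}\in[\delta,1].
\]
Its two likelihood ratios are $1+x$ and $1-y$. Any sensor $(\alpha',\beta')$ with $0<x'\le x$ and $0<y'\le y$ can be simulated from it. Indeed, $(\alpha',\beta')$ then lies in the triangle with vertices $(0,0)$, $(\alpha,\beta)$ and $(1,1)$. It is thus a mixture of reporting silence, reporting the outcome, and reporting an alarm.

Replacing a look by a blank with probability $\eta$ multiplies both $x$ and $y$ by $1-\eta$. By Lemma \ref{lem:blank}, the capped policies keep a $1/e$ fraction of their value on these thinned sensors. They are feasible after scaling by $1/2$. Hence any choice of
\[
x'\in[(1-\eta)x,x],\qquad y'\in[(1-\eta)y,y]
\]
gives an instance with value $\LP'\ge\LP/(5e)$. Its policies can be run with the original sensors.

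Each of these two ranges contains an interval $[(1-\eta/2)r,r]$, where $r\ge\delta/2$ is an integer power of $1-\eta/2$. Put $\xi=\eta\delta/6$. Across such an interval, $1+x'$ varies by a factor at least $1+\xi$, and so does $1-y'$. For each interval and coordinate, fix the point that makes $1+x'$, respectively $1-y'$, the largest available integer power of $1+\xi$. The exponents have size $O(\xi^{-1}\log(NK))$. The number of distinct sensors is now
\[
\kappa=O\big(\log^2K\,\log^2(NK)\big).
\]
Lemma \ref{lem:solve} and Theorem \ref{thm:round} give the first assertion.

\emph{Polynomial time.} We separate \eqref{eq:dual} approximately, by a cost-balanced round robin as in \cite{allen}. Fix $k$ and the prices. Sort the agents with each sensor by price. An agent's \emph{rank} is its price plus the prices of those before it in its list. Merge the lists by rank, and call a local policy \emph{ordered} if it takes looks in the merged order.

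Dynamic programming over the number of looks and the likelihood ratio finds the best ordered policy. This takes polynomial time, because the ratio is a power of $1+\xi$ with a polynomially bounded exponent.

Any local policy may be assumed to use each list in order. An ordered policy can imitate it by reading ahead to each requested look. If the original has paid $P$, the imitation has read only agents of rank at most $P$. These cost at most $P$ per list. So the imitation has the same $w$ and $f$, and at most $\kappa$ times the cost. Consequently, if $(c,\theta,\zeta)$ satisfies \eqref{eq:dual} for ordered policies, then $(\kappa c,\theta,\zeta)$ satisfies it for all policies.

For $\tau=1,\frac12,\frac14,\dots$, run the ellipsoid method with this oracle to seek a dual point of objective at most $\tau$. If it finds a point that passes the oracle, then $\LP'\le\kappa\tau$. Otherwise it produces polynomially many ordered policies on which the primal has value greater than $\tau$. The latter is impossible for $\tau=1$, and must happen once $\kappa\tau<\LP'$. At its first occurrence we obtain a primal solution of value at least $\LP'/(2\kappa)$. Theorem \ref{thm:round} now gives the factor $O(\kappa\log K)$. $\blacksquare$

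\vspace{8pt}
{\bf Proof of Theorem \ref{thm:large}:}

We prove the bound $(1-8\epsilon)\LP$ for $\epsilon<1/8$, which suffices. Agents are not split in this proof.

All score tests below have tolerance $\epsilon$ and length $n=O(\log K)$, chosen so that $q^n\le\epsilon/K$. Fix a constant $H\ge1$ with $c_\epsilon q^H\le\epsilon$. Choose $C$ so that every budget satisfies
\begin{equation}\label{eq:budget}
N_m\ge2^{H+1}(n+H)/\epsilon^3.
\end{equation}
In particular, $c_\epsilon\le n+H\le\epsilon N_m$.

A \emph{short} policy is a decision tree of depth at most $H$, each of whose leaves either rejects or runs a score test with one agent. There are polynomially many short policies. Each involves at most $2^{H+1}$ agents, makes at most $n+H$ looks, and has $f\le\epsilon/K$.

\emph{Short policies suffice.} Let $(\pi_k)$ be optimal for \eqref{eq:lp}. Let $g_{km}$ be the probability that $\pi_k$ makes a first look and uses agent $m$ for it. Then $\sum_kg_{km}\le N_m$. Put $G=\sum_{k,m}p_kg_{km}$. Running a score test at $k$ with agent $m$, with probability $g_{km}/c_\epsilon$, is feasible for \eqref{eq:lp}. Hence $(1-\epsilon)G\le c_\epsilon\LP$.

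Modify $\pi_k$ by following it for at most $H$ looks:
\begin{itemize}
\item If it has rejected, reject.
\item If it has accepted, run a score test with any agent that can access $k$.
\item If it is still running, reject if $Z_H<0$. Otherwise run a score test with the agent that made the first look.
\end{itemize}
This is a mixture of short policies. By \eqref{eq:score}, the total value is at least
\[
(1-\epsilon)(\LP-q^HG)\ge(1-2\epsilon)\LP.
\]
Under $P_0$, the expected use of agent $m$ is at most
\[
N_m+c_\epsilon\sum_kf(\pi_k)+c_\epsilon q^H\sum_kg_{km}\le(1+2\epsilon)N_m.
\]
Scaling by $1-4\epsilon$ gives a solution of value at least $(1-6\epsilon)\LP$, with expected use at most $(1-2\epsilon)N_m$. We can find such a solution in polynomial time by solving \eqref{eq:lp} over short policies with these reduced budgets.

\emph{Execution.} Independently draw a short policy for each location, and run them in order. Skip a location if some agent in its policy has fewer than $n+H$ looks left. Name the first location accepted.

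Let the object be at $k$, and condition on the policy drawn there. Couple the other locations with independent runs that are never skipped. Their total demand on agent $m$ is a sum of independent variables in $[0,n+H]$. It has mean at most $(1-2\epsilon)N_m$ and variance at most $(n+H)N_m$. By Chebyshev's inequality and \eqref{eq:budget}, it exceeds $(1-\epsilon)N_m$ with probability at most $\epsilon2^{-H-1}$.

Thus an agent needed at $k$ is short of looks with probability at most $\epsilon$. Another location accepts with probability at most $\epsilon$. Both bounding events are independent of the outcomes at $k$. The success probability is therefore at least $(1-2\epsilon)(1-6\epsilon)\LP\ge(1-8\epsilon)\LP$. $\blacksquare$

\end{document}
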